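# Sequential Adaptive Network Formation without Exact Recovery of Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager who forms teams from $n$ agents of unknown type must learn the types and their complementarities from team output alone. Xu and Zhou (2025) show that, in a weighted stochastic block model, not observing the types is asymptotically costless when pairs are formed in a fixed number of batches, each with order $\log n$ tasks per agent. We prove that the latent-type and observed-type likelihood ratios remain equivalent when every team is chosen after seeing all earlier outcomes, teams have any fixed size, and workloads are unrestricted. It suffices that a possibly vanishing fraction of teams is drawn at random and that their number per agent diverges, however slowly. This condition is necessary for the result to hold across policies. When the outcome densities are linearly independent, a minimal workload can replace randomization. Under further conditions, the maximum likelihood estimator matches the estimator that knows the types. So does a debiased estimator, computable in polynomial time for pairs. The key step is a finite-sample inequality: independently noisy type labels retain almost all the Fisher information of the true types, under every policy and every prior.

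**Keywords:** Adaptive network formation, weighted stochastic block model, sequential experiments, local asymptotic normality, missing information.

## 1 Introduction

Firms and platforms often decide who works with whom, observe only what each team produces, and use that record to form the next teams. In the weighted stochastic block model (WSBM), each agent has a latent type and a team's output depends on the types of its members (Bonhomme (2021)). Every combination of types is then an arm of a bandit, but the manager does not know which arm she is pulling. We ask how much this ignorance costs.

Xu and Zhou (2025) give conditions under which it costs nothing to first order. Their Theorems 1 and 2 state that the marginal likelihood and its mean-field approximation behave like the likelihood with observed types. The associated estimators therefore have the limit law of the *oracle* estimator that knows the types. Their teams are pairs, the network is revised a fixed number of times, and each batch has order $n\log n$ tasks. Their proof, which follows Bickel et al. (2013), invokes $m\gg n\log n$ tasks and works by recovering all $n$ types without error.

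Two difficulties arise outside that setting. With fewer tasks, the fraction of misclassified agents can be far larger than the standard error $m^{-1/2}$. Moreover, a sequential policy can see which agents are ambiguous, and can team them together or stop using them. The graph then depends on the same noise that causes the misclassification, and one cannot presume that posterior correlations between agents decay.

We show that the equivalence survives both difficulties. Let each team be drawn uniformly at random with probability $\lambda_n$, and otherwise be chosen by an arbitrary function of the past.

- **Likelihood.** The two local likelihood ratios are equivalent under every such policy if and only if $\lambda_nm/n\to\infty$ (Theorem 1(i) and Proposition 3). There are no batches and no workload constraints, and teams may have any fixed size, an extension that Xu and Zhou leave open. For normal or Poisson outcomes with distinct arm parameters, deterministic policies are also covered, even with one task per agent per batch.
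- **Estimation.** In exponential families with constant $\lambda_n$, the maximum likelihood estimator (MLE) matches the oracle for arbitrarily slow divergence of $m/n$ (Theorem 1(ii)). Under a loose cap on workloads, $\lambda_n$ may vanish, and an explicit debiased estimator also matches the oracle (Theorem 2).

The proof does not attempt to describe the posterior of the types. It shows that if each type is reported with independent noise of level $t$, then at most $O(\sqrt t)$ units of Fisher information are lost per task, whatever the policy and the prior (Proposition 2). We then manufacture such reports from a negligible fraction of the data.

This paper adds to the asymptotic theory of block models. Bickel et al. (2013) and Mariadassou and Tabouy (2020) treat non-adaptive random graphs on which the types are exactly recoverable. Li and Le (2023) obtain normality for a thresholded variational algorithm at degree $C\log n$. Liu et al. (2026) obtain optimal misclassification exponents at any diverging degree, without a sharp rate for the parameters. In panels, Dzemski and Okui (2021) allow misclassification that is rare enough to be ignored. For adaptive designs, Xu and Zhou (2026) develop the batched theory further, using Hirano and Porter (2025) and fixing the network before each batch. We know of no earlier efficiency theorem for a block model whose graph is chosen task by task.

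Several ingredients are borrowed. Measuring lost information by the conditional variance of the score goes back at least to Louis (1982); see also Le Cam and Yang (1988). Independent side information is a proof device in Montanari (2008), and extrapolation in the noise level appears in Cook and Stefanski (1994). Our estimator combines max-norm least squares (Srebro and Shraibman (2005)), refinement of a pilot clustering (as in Gao et al. (2017)), identification from repeated measurements (as in Allman et al. (2009)), and the inverse misclassification weights of Bolck et al. (2004).

Section 2 describes the model and the policies, and Section 3 the estimators. Section 4 states the asymptotic results, Section 5 draws their consequences for online algorithms, and Section 6 concludes. Proofs are in Appendix A.

## 2 Online Network Formation as a Sequential Experiment

### 2.1 Setup

The $n$ agents have i.i.d. types $Z_i\in[K]$, with $K\ge2$ and $P(Z_i=a)=\pi(a)>0$. Task $j\in[m]$ is given to an ordered team $e_j=(i_1(j),\dots,i_M(j))$ of $M\ge2$ distinct agents. Its *arm* is the vector of their types, $X_j=Z_{e_j}\in\mathcal X\equiv[K]^M$.

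A *policy* chooses $e_j$ as a function of $Y_1,\dots,Y_{j-1}$ and $U_1,\dots,U_j$. The $U_j$ are observed randomization devices with a known law, independent of each other and of $Z$. Given $Z$, $U$ and the earlier outcomes, the real outcome $Y_j$ has density $p_{\theta_{X_j}}$ with respect to a measure written $dy$. The data after $j$ tasks are $\mathcal D_j=(U_l,Y_l)_{l\le j}$.

Put $\omega(a)=\log\{\pi(a)/\pi(K)\}$ for $a<K$, and $\eta=(\omega,\theta)$ with $\theta\in\mathbb R^{\mathcal X}$. Limits are taken as $n,m\to\infty$ with $K$, $M$ and $\eta$ fixed. The policy may change with $n$, so the results are uniform over policies that meet the assumptions.

**Assumption 1** (Outcome Model)**.** *The family $\xi\mapsto p_\xi$ is one-to-one, and is differentiable in quadratic mean at each $\theta_x$, with score $\dot\ell_x$ and information $\mathcal I_x$. The array $\theta$ has no twin types: for any $a\ne b$, changing a single entry of some arm $x$ from $a$ to $b$ changes $\theta_x$.*

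### 2.2 Policies

**Assumption 2** (Exploration)**.** *One of the following holds.*

*(C) (Clipping.) Independently of the past, $U_j$ declares task $j$ a probe with probability $\lambda_n$, in which case $e_j$ is a uniformly random team. The other teams are unrestricted. Moreover, $r_n\equiv\lambda_nm/n\to\infty$.*

*(R) (Rich outcomes.) The densities $p_{\theta_x}$, $x\in\mathcal X$, are linearly independent. For some nonrandom integers $m_0$ and $r_n$ with $m_0/m\to1$ and $r_n\to\infty$, every agent receives at least $r_n$ tasks after task $m_0$.*

**Remark 1.** Suppose the manager draws an arm from a distribution giving each arm probability at least $\lambda_n$, and fills it at random using her current guesses of the types. Every team then has at least $\lambda_n$ times its uniform probability, so the rule can be written as in (C). This is the randomized implementation of the clipping constraint of Xu and Zhou (2025). Assumption 2 takes the place of their high-level Assumptions 4 and 5; the two sets of conditions are not formally nested.

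**Remark 2.** Normal or Poisson densities with distinct $\theta_x$ are linearly independent. The rest of (R) holds for $T$ batches of equal size, each giving every agent at least $d_l\ge1$ tasks, if $T\to\infty$ or $d_l\to\infty$. In the first case, use the last $\lceil\sqrt T\rceil$ batches. In the second, order the final batch so that $\lceil\sqrt{d_l}\rceil$ tasks of each agent come last.

## 3 Estimation via Debiased Type Weights

### 3.1 The Likelihood and Its Mean-field Approximation

The policy involves neither $Z$ nor $\eta$. The complete and marginal likelihoods are therefore

$$f_\eta(Y,z)=\prod_{i=1}^n\pi(z_i)\prod_{j=1}^mp_{\theta_{z_{e_j}}}(Y_j),\qquad g_\eta(Y)=\sum_{z\in[K]^n}f_\eta(Y,z).$$

The mean-field criterion $\tilde J_\eta(Y)$ is the maximum of $\sum_z\mathsf q(z)\log\{f_\eta(Y,z)/\mathsf q(z)\}$ over product distributions $\mathsf q$. Taking a point mass for $\mathsf q$, and using Jensen's inequality, gives

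$$f_\eta(Y,z)\le\exp\tilde J_\eta(Y)\le g_\eta(Y)\quad\text{for all }z.\tag{3.1}$$

### 3.2 The Debiased Estimator

Variational EM weights each task by estimated type probabilities. We use instead signed weights that are almost unbiased for the type indicators. They are computed from the last probes under (C).

A *block array* is a function $e\mapsto\tau_{z_e}$ on $[n]^M$, with $z\in[K]^n$ and $\tau\in[-1,1]^{\mathcal X}$. For $M\ge3$, let $\mathcal C$ be the set of block arrays. For $M=2$, let $\mathcal C$ be the larger set of matrices with entries $\langle u_i,v_{i'}\rangle\in[-1,1]$, where $|u_i|^2,|v_{i'}|^2\le K$. The *profile* of agent $i$ in an array is the collection of the $M$ slices in which $i$ occupies a given role.

**Algorithm 1** (Debiased Type Weights)**.** *Fix $\delta\in(0,1]$ and $\phi:\mathbb R\to[-1,1]$. Put $m_0=m-\lceil\delta m\rceil$ and $\rho=\delta r_n$. From the probes after task $m_0$, take consecutive groups $0,1,\dots,5$ whose sizes are independent Poisson variables of mean $\rho n/12$. If there are too few probes, return any value. Split the agents into two fixed halves.*

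1. *Pilot. Let $\hat S$ minimize over $\mathcal C$, to within $1/n$, the average of $\{\phi(Y_j)-\hat S(e_j)\}^2$ in group 0. Among the profiles in $\hat S$, choose $K$ centers minimizing the sum of squared distances from each profile to its nearest center. Let $\hat z_i$ index the center nearest to agent $i$, with ties going to the smallest index. Let $\hat\tau$ collect the block averages of $\hat S$ under $\hat z$.*

2. *Labels. For each probe in groups 1–5, pick a role uniformly at random. Credit the probe to the agent in that role if all teammates are in the other half. Let $B_i^l$ be the type $a$ minimizing $\sum\{\phi(Y_j)-\hat\tau_x\}^2$ over the probes of group $l$ credited to $i$, where $x$ gives type $a$ to $i$ and the pilot types to the teammates. Break ties at random.*

3. *Calibration, within each half. Let $\hat\Phi_{ab}$ be the fraction of agents for whom at least two of $B_i^1,B_i^2,B_i^3$ equal $a$, and $B_i^4=b$. For a $K\times K$ matrix $N$ with row sums $N_{c+}$, define*
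$$\Phi(N)_{ab}=\sum_c\chi(N_{ca}/N_{c+})\,N_{cb},\qquad\chi(v)=3v^2-2v^3.$$
*Iterate $N\mapsto\hat\Phi+N-\Phi(N)$ from $\hat\Phi$, and normalize the rows of the limit to sum to one, obtaining $\hat\Gamma$. If this fails, or if the operator norm $\|\hat\Gamma-I\|$ exceeds $1/2$, set $\hat\Gamma=I$.*

4. *Estimation. Put $W_i(a)=\hat\Gamma^{-1}(B_i^5,a)$ and $w_j(x)=\prod_{k=1}^MW_{i_k(j)}(x_k)$. Estimate the type shares and the arm means by*
$$\tilde\pi(a)=\frac1n\sum_{i=1}^nW_i(a),\qquad\tilde\Upsilon(x)=\frac{\sum_{j\le m_0}w_j(x)Y_j}{\sum_{j\le m_0}w_j(x)}.\tag{3.2}$$

For $M=2$ the least squares step is a semidefinite program. The iteration in Step 3 converges geometrically on the event used in the proofs, so $O(\log m)$ rounds suffice. The algorithm then takes polynomial time for fixed $K$. For $M\ge3$ the pilot uses an exhaustive search.

## 4 Asymptotic Results

For $h=(\nu,\vartheta)$, write $\eta_h=(\omega+\nu/\sqrt n,\ \theta+\vartheta/\sqrt m)$. Let $\Lambda_f(h)$ and $\Lambda_g(h)$ be the complete and marginal log-likelihood ratios of $\eta_h$ to $\eta$. Let $\psi_n(x)=m^{-1}\sum_j\mathbb 1\{X_j=x\}$ be the realized arm frequencies, which need not converge. The next assumption is used only for results on estimators.

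**Assumption 3** (Estimation)**.** *(a) $p_\xi(y)=\exp\{\xi y-\kappa(\xi)\}$, with $\kappa''>0$.*

*(b) Likelihoods are maximized over $\mathcal P=\{\min_a\pi(a)\ge c_0\}\times\Theta^{\mathcal X}$. Here $c_0>0$, $\Theta$ is a compact interval in the interior of the natural parameter space, and $\eta$ is interior to $\mathcal P$.*

*(c) $\log m=o(n)$, and $P(\min_x\psi_n(x)\ge c_1)\to1$ for some $c_1>0$.*

The bound on $\psi_n$ is automatic under (C) when $\liminf\lambda_n>0$. Some results also use a workload cap:

$$\text{no agent ever receives more than }D_n\ge1\text{ non-probe tasks, and }\log D_n=o(r_n).\tag{W}$$

For constant $\lambda_n$, this allows workloads as large as any fixed power of $m/n$.

### 4.1 Likelihood Expansion When the Types Are Observed

Let $\Delta_n$ have components

$$\frac1{\sqrt n}\sum_i\big(\mathbb 1\{Z_i=a\}-\pi(a)\big),\quad a<K,\qquad\frac1{\sqrt m}\sum_j\mathbb 1\{X_j=x\}\dot\ell_x(Y_j),\quad x\in\mathcal X.$$

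Let $\mathcal Q_n$ be block diagonal, with blocks $(\pi(a)\mathbb 1\{a=b\}-\pi(a)\pi(b))_{a,b<K}$ and $\operatorname{diag}(\psi_n(x)\mathcal I_x)$. The following benchmark is standard.

**Proposition 1.** *Under Assumption 1 and any policy:*

*(i) $\Lambda_f(h)=h'\Delta_n-\frac12h'\mathcal Q_nh+o_P(1)$, with $\Delta_n=O_P(1)$. The laws of $(\mathcal D_m,Z)$ under $\eta$ and $\eta_h$ are mutually contiguous.*

*(ii) If $\mathcal Q_n\to\mathcal Q$ in probability for a nonrandom $\mathcal Q$, then $\Delta_n\Rightarrow\mathcal N(0,\mathcal Q)$.*

*(iii) Under Assumption 3, the complete-data MLE satisfies*
$$\big(\sqrt n(\hat\omega-\omega),\ \sqrt m(\hat\theta-\theta)\big)=\mathcal Q_n^{-1}\Delta_n+o_P(1).\tag{4.1}$$

We say that an estimator has the *oracle property* if it satisfies (4.1) after a relabeling of the types. In the situation of part (ii), it is then asymptotically $\mathcal N(0,\mathcal Q^{-1})$ and efficient.

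### 4.2 Likelihood Expansion When the Types Are Latent

Let $L_t(a,b)=(1-t)\mathbb 1\{a=b\}+t/K$. We call $A=(A_1,\dots,A_n)$ *$t$-noisy labels* if, given $Z$ and the task data, the $A_i$ are independent with laws $L_t(Z_i,\cdot)$.

**Proposition 2.** *Let $n$, $m$, the policy, the outcome densities and the joint law of $Z$ be arbitrary, and let $A$ be $t$-noisy labels. If $|u_x|\le1$ and $\int u_xp_{\theta_x}dy=0$ for all $x$, then*
$$\mathbb E\operatorname{Var}\Big(\sum_{j=1}^mu_{X_j}(Y_j)\ \Big|\ \mathcal D_m,A\Big)\le C\sqrt t\,m,$$
*where $C$ depends only on $K$ and $M$.*

Replacing the types by unbiased functions of $A$ would give a bound of order $t\sum_id_i^2$, where $d_i$ is the workload of agent $i$. Proposition 2 is linear in the workloads, which is why they need not be restricted.

Let $G$ be the group of permutations of $[K]$ that leave $(\pi,\theta)$ unchanged. It is trivial for generic parameters. Our main result follows.

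**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $h$,*
$$\mathbb E\left|\frac{g_{\eta_h}(Y)}{g_\eta(Y)}-\frac1{|G|}\sum_{\sigma\in G}\frac{f_{\eta_h}(Y,\sigma Z)}{f_\eta(Y,Z)}\right|\to0.\tag{4.2}$$
*In particular, if $G$ is trivial,*
$$\Lambda_g(h)=\Lambda_f(h)+o_P(1)=h'\Delta_n-\tfrac12h'\mathcal Q_nh+o_P(1).\tag{4.3}$$

*(ii) Suppose that (C) and Assumption 3 hold, that $G$ is trivial, and that either $\liminf\lambda_n>0$ or (W) holds. Then any maximizer of $g$ over $\mathcal P$ has the oracle property.*

The average over $G$ is needed because the data cannot distinguish $Z$ from $\sigma Z$. Brault et al. (2020) stress the role of such symmetries. The rate in (C) cannot be weakened.

**Proposition 3.** *Let Assumption 1 hold, and let probes be drawn as in (C) but with $\lambda_nm/n$ bounded. Give every other task to the team $(1,\dots,M)$. Then (4.3) fails for every $h=(\nu,0)$ with $\nu\ne0$. It also fails in the direction of $\theta_x$ if $\limsup\lambda_n<1$, $\mathcal I_x>0$, and $\theta_x=\theta_{x'}$ for some $x'\ne x$.*

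We turn to the estimators that avoid evaluating $g$.

**Theorem 2.** *Let Assumptions 1, 2(C) and 3 hold.*

*(i) Under (W), run Algorithm 1 with $\phi=\tanh$ and $\delta=\{\log(D_n+r_n)/r_n\}^{1/2}$, and solve $\kappa'(\tilde\theta_x)=\tilde\Upsilon(x)$. Then $(\tilde\pi,\tilde\theta)$ has the oracle property, whether or not $G$ is trivial.*

*(ii) There is a constant $C(\eta)$ such that, under the conditions of Theorem 1(ii) and $r_n\ge C(\eta)\log n$, any maximizer of $\tilde J$ over $\mathcal P$ has the oracle property.*

Part (ii) carries the variational theorem of Xu and Zhou (2025) over to sequential policies and larger teams. Part (i) removes its logarithm by changing the weights. By contiguity, (4.3) and the oracle expansions also hold under local alternatives.

## 5 Consequences for Online Network Formation

Under (C), the first $\lfloor vm\rfloor$ tasks again satisfy (C) for each fixed $v\in(0,1]$. When $G$ is trivial, (4.3) therefore holds jointly at any finite set of review dates. Any limit of the observed-type likelihood ratios at those dates, such as the batched Gaussian limit of Hirano and Porter (2025), is also the limit of the latent-type ratios. The manager need not freeze the network between the dates.

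The price of this equivalence is about $nr_n$ random teams, where $r_n$ may grow arbitrarily slowly. When $\psi_n$ has a nonrandom limit, the debiased estimate $\tilde\theta_x$ can be used as a normal signal with variance $\{\kappa''(\tilde\theta_x)\sum_{j\le m_0}w_j(x)\}^{-1}$. When the limit is random, the oracle itself need not be normal, and inference must account for adaptivity as it would with observed types.

## 6 Conclusion

The equivalence between latent and observed types in adaptive network formation requires neither batches nor exact recovery. A diverging number of random teams per agent is sufficient, and is necessary if the policy is otherwise unrestricted.

Three cases are not settled here. We make no claim about the mean-field estimator below logarithmic workloads. When $\lambda_n\to0$ without (W), and under (R) alone, we prove the likelihood equivalence but not the oracle property of an estimator. Finally, binary outcomes under a policy with no randomization satisfy neither (C) nor (R).

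## A Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$, $m$ or the policy. We write $\|\cdot\|_q$ for the $L^q$ norm, with $q\ge2$.

### A.1 Proof of Proposition 1

Draw independent variables $Y_{x,l}\sim p_{\theta_x}$ for $x\in\mathcal X$ and $l\le m$, and let the $l$th pull of arm $x$ return $Y_{x,l}$. This reproduces the model. The pair $(\mathcal D_m,Z)$ is a parameter-free function of $U$, $Z$ and these samples. Contiguity therefore follows from the i.i.d. case.

Put $R_l=2\{(p_{\theta_x+\vartheta_x/\sqrt m}/p_{\theta_x})^{1/2}(Y_{x,l})-1\}$. As in Van der Vaart (2000, Theorem 7.2), differentiability in quadratic mean gives $\sqrt mR_l\to\vartheta_x\dot\ell_x(Y_{x,l})$ in $L^2$, $m\mathbb ER_l\to-\vartheta_x^2\mathcal I_x/4$, and $\max_l|R_l|=o_P(1)$. Kolmogorov's inequality and the law of large numbers then give, uniformly in $k\le m$,

$$\sum_{l\le k}2\log(1+R_l/2)=\frac{\vartheta_x}{\sqrt m}\sum_{l\le k}\dot\ell_x(Y_{x,l})-\frac k{2m}\vartheta_x^2\mathcal I_x+o_P(1).$$

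Taking $k=m\psi_n(x)$ and adding the multinomial expansion proves (i).

For (ii), Kolmogorov's inequality lets us replace $m\psi_n(x)$ by a nonrandom index in each nonzero score sum, and the central limit theorem applies. For (iii), with probability tending to one the MLE matches the empirical type shares and arm means. The delta method gives (4.1). □

### A.2 Proof of Proposition 2

Put $\gamma=(2^{M+3}t)^{1/2}$. The left side is at most $m$, so we may assume $\gamma\le1/4$. Then $4t\le\gamma$.

We first degrade a few labels. Independently for each agent, draw a noise level from $\{t,\frac12,1\}$ with probabilities $1-2\gamma,\gamma,\gamma$. Add noise to the label until it has that level, which is possible because $L_tL_{t'}=L_{t+t'-tt'}$. This can only increase the expected conditional variance. From now on $A$ denotes the degraded labels. Let $\mathcal G_j$ be generated by $U$, $Y_1,\dots,Y_j$, the labels $A$ and their noise levels.

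Write $u_j=u_{X_j}(Y_j)$ and $\Sigma_j=\sum_{l\le j}u_l$. Then $\Sigma_j$ is a martingale for $\mathcal G_j\vee\sigma(Z)$. Hence $\mathbb E[\Sigma_j|\mathcal G_j]$ is a martingale for $\mathcal G_j$, with increments $\bar u_j+\beta_j$, where

$$\bar u_j=\mathbb E[u_j|\mathcal G_j],\qquad\beta_j=\mathbb E[\Sigma_{j-1}|\mathcal G_j]-\mathbb E[\Sigma_{j-1}|\mathcal G_{j-1}].$$

Since $|\bar u_j|\le1$,

$$\begin{aligned}\mathbb E\operatorname{Var}(\Sigma_m|\mathcal G_m)&=\sum_j\big\{\mathbb Eu_j^2-\mathbb E(\bar u_j+\beta_j)^2\big\}\\&\le\sum_j\big\{\mathbb E(u_j-\bar u_j)^2+2\mathbb E|\beta_j|-\mathbb E\beta_j^2\big\}.\end{aligned}\tag{A.1}$$

Predicting $u_j$ by $u_{A_{e_j}}(Y_j)$ shows that $\mathbb E(u_j-\bar u_j)^2\le4P(A_{e_j}\ne X_j)\le4M(t+2\gamma)$. To handle the other terms, we show that half of $\mathbb E|\beta_j|$ comes from an event of small probability.

Fix $j$ and condition on $U$ and $Y_1,\dots,Y_{j-1}$, which determine $e_j$. Condition also on the labels and noise levels of all agents outside $e_j$. Expectations below refer to this conditional law. Let $a\in\mathcal X$ and $\mathbf t=(t_1,\dots,t_M)$ be the labels and noise levels of the team. Set $\mu(x)=P(X_j=x)$, $s(x)=\mathbb E[\Sigma_{j-1}|X_j=x]$, and

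$$\langle F\rangle=\sum_x\mu(x)F(x)\prod_{k=1}^ML_{t_k}(x_k,a_k).$$

Given $X_j$, the variables $\Sigma_{j-1}$, $(a,\mathbf t)$ and $Y_j$ are independent. Write $p^y$ for the function $x\mapsto p_{\theta_x}(y)$. Then $\langle1\rangle=P(a\,|\,\mathbf t)\le1$, the joint density of $(\mathbf t,a,Y_j)$ is $P(\mathbf t)\langle p^y\rangle$, and at $Y_j=y$

$$\beta_j=\frac{\langle sp^y\rangle}{\langle p^y\rangle}-\frac{\langle s\rangle}{\langle1\rangle}.$$

Define

$$H_{a,y}(\mathbf t)=\langle1\rangle\langle sp^y\rangle-\langle s\rangle\langle p^y\rangle=\langle1\rangle\langle p^y\rangle\beta_j.$$

This is a polynomial of degree at most two in each $t_k$. It vanishes at $\mathbf t=0$, where $\langle F\rangle=\mu(a)F(a)$.

Express $H_{a,y}(0)$ by Lagrange interpolation on $\{t,\frac12,1\}^M$. In one variable, the weights of the nodes $\frac12$ and $1$, divided by the weight of the node $t$, are $-4t(1-t)$ and $t(1-2t)$. Let $\mathbf t^\circ=(t,\dots,t)$, and let $k(\mathbf t)$ count the coordinates of $\mathbf t$ that differ from $t$. Using $P(\mathbf t)\ge2^{-M}\gamma^{k(\mathbf t)}$ and $4t\le\gamma$, we obtain

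$$|H_{a,y}(\mathbf t^\circ)|\le\sum_{\mathbf t\ne\mathbf t^\circ}(4t)^{k(\mathbf t)}|H_{a,y}(\mathbf t)|\le\frac{2^{M+2}t}{\gamma}\sum_{\mathbf t}P(\mathbf t)|H_{a,y}(\mathbf t)|.$$

Let $\mathcal E=\{\mathbf t=\mathbf t^\circ,\ \langle1\rangle\ge\gamma\}$, so that $P(\mathcal E^c)\le(2M+K^M)\gamma$. Then

$$\mathbb E|\beta_j|\mathbb 1_{\mathcal E}\le\frac1\gamma\sum_a\int|H_{a,y}(\mathbf t^\circ)|\,dy\le\frac{2^{M+2}t}{\gamma^2}\,\mathbb E|\beta_j|=\frac12\mathbb E|\beta_j|.$$

Consequently $\mathbb E|\beta_j|\le2\mathbb E|\beta_j|\mathbb 1_{\mathcal E^c}\le2\{P(\mathcal E^c)\,\mathbb E\beta_j^2\}^{1/2}$. Maximizing over the value of $\mathbb E\beta_j^2$ gives

$$2\mathbb E|\beta_j|-\mathbb E\beta_j^2\le4P(\mathcal E^c)\le4(2M+K^M)\gamma.$$

Remove the conditioning and substitute in (A.1). □

### A.3 Two Lemmas on Algorithm 1

Given $Z$, the probes after task $m_0$ are i.i.d. and independent of $\mathcal D_{m_0}$. We extend them to an infinite sequence, so that the six groups are always defined. This changes the algorithm only if it runs out of probes, which has probability at most $2e^{-c\rho n}$.

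Let $\tau_x=\int\phi\,p_{\theta_x}dy$ and $S(e)=\tau_{Z_e}$. Arrays and profiles are measured in the root mean square norm $|\cdot|$.

**Lemma 1.** *Assume (C), that $\rho\to\infty$, and that $\tau$ has no twin types. There are an event $\Omega$ with $P(\Omega^c)\le Ce^{-cn}$ and a relabeling of the pilot, both determined by $Z$ and group 0, with the following property for large $n$. On $\Omega$, conditionally on $Z$, group 0 and $\mathcal D_{m_0}$, the $B_i^l$ are independent with laws $\Gamma(Z_i,\cdot)$. The matrix $\Gamma$ depends on $i$ only through its half. With $\epsilon=Ce^{-c\rho}$,*

$$\|\Gamma-I\|\le\epsilon,\qquad\|\hat\Gamma-\Gamma\|_q\le C_q\,\epsilon^{1/q}n^{-1/2}.\tag{A.2}$$

*The constants are locally uniform in $(\pi,\tau)$.*

*Proof. Step 1: least squares.* The class $\mathcal C$ contains $S$. It lies in a constant multiple of the convex hull of the at most $2^{Mn}$ tensor products of $M$ sign vectors. For block arrays this follows by expanding in type indicators, and for $M=2$ it is Grothendieck's inequality.

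Let group 0 have size $n_0$. By symmetrization, contraction and the maximal inequality for a finite class, the expected supremum over $\mathcal C$ of the gap between empirical and population squared loss is at most $C(n/n_0)^{1/2}$. By bounded differences, the supremum obeys such a bound with probability at least $1-e^{-n}$. The excess population loss of an array is its mean squared distance from $S$ over teams. Tuples with a repeated agent form a fraction $O(1/n)$ of $[n]^M$. Hence, for every $\theta$ and $Z$,

$$P\big(|\hat S-S|^2>C(\rho^{-1/2}+n^{-1})\ \big|\ Z\big)\le Ce^{-cn}.\tag{A.3}$$

*Step 2: clustering.* We claim the following deterministic fact.

(F) Let $S$ be the block array of $(\tau,z)$, where $\tau$ has no twins and all type shares in $z$ are at least $c$. Let $\hat S$ be any array with entries in $[-1,1]$ and $|\hat S-S|\le\varepsilon$, for $\varepsilon$ small. Then, after relabeling, the clustering of $\hat S$ misclassifies at most $C\varepsilon^2n$ agents, and $|\hat\tau-\tau|\le C\varepsilon$.

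Let $v_i$ and $\hat v_i$ be the profiles in $S$ and $\hat S$. Then $\sum_i|\hat v_i-v_i|^2\le n\varepsilon^2$, and true profiles of different types are at least some $c'>0$ apart. Taking as centers the most accurate profile of each type costs at most $4n\varepsilon^2$. For the optimal centers, the squared distances from $v_i$ to the center assigned to $i$ therefore sum to at most $9n\varepsilon^2$.

All but $C\varepsilon^2n$ of these distances are below $c'/2$. Among those agents, different types have different centers, and all $K$ types occur. Types and centers thus correspond bijectively. Averaging over blocks gives the bound on $\hat\tau$, which proves (F).

Let $\Omega$ be the event that the bound on $|\hat S-S|$ in (A.3) holds and that each type $a$ has share at least $\pi(a)/2$ in each half. Relabel the pilot as in (F).

*Step 3: labels.* Record each probe credited to $i$ by its role, its teammates' pilot types and its outcome. By Poisson splitting, the records for different pairs $(i,l)$ are independent Poisson samples with mean size at least $c\rho$. Teammates come from the opposite half, so the law of such a sample depends on $i$ only through its half and $Z_i$.

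For $a\ne Z_i$, the loss of $a$ minus the loss of $Z_i$ on one record is bounded. By (F), its mean is $\mathbb E(\tau_X-\tau_{X'})^2-o(1)\ge c$, where $X$ is the true arm and $X'$ replaces $Z_i$ by $a$. Chernoff's bound for a compound Poisson sum gives $P(B_i^l=a)\le e^{-c\rho}$.

*Step 4: calibration.* Fix a half with type shares $\bar\pi$. Put $N^0=\operatorname{diag}(\bar\pi)$ and $N=N^0\Gamma$. The probability of at least two successes in three trials of probability $v$ is $\chi(v)$, so $\mathbb E\hat\Phi=\Phi(N)$. Each entry of $\hat\Phi$ averages independent indicators whose means are within $C\epsilon$ of 0 or 1. The Marcinkiewicz–Zygmund inequality gives $\|\hat\Phi-\Phi(N)\|_q\le C_q\epsilon^{1/q}n^{-1/2}$.

Since $\chi(0)=\chi'(0)=\chi'(1)=0$ and $\chi(1)=1$, the map $\mathrm{id}-\Phi$ and its derivative vanish at $N^0$. That map is therefore $\frac12$-Lipschitz on a ball about $N^0$ of fixed radius, and the ball contains $N$ for large $n$. If $\|\hat\Phi-\Phi(N)\|$ is below a small constant, the iteration is a contraction of this ball. Its limit $\hat N$ then satisfies $\|\hat N-N\|\le2\|\hat\Phi-\Phi(N)\|$. Thus $\|\hat\Gamma-\Gamma\|\le C\|\hat\Phi-\Phi(N)\|$. The same inequality holds otherwise, because $\hat\Gamma$ is bounded. □

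The next lemma covers two cases. In *case W*, (W) holds, $J=[m_0]$ and $\bar D=D_n+r_n$. In *case P*, $J$ is the set of probes in $[m_0]$ and $\bar D=r_n$. In both we take $\phi=\tanh$ and $\delta=(\log\bar D/r_n)^{1/2}$. Then $\delta\to0$ and $\rho/\log\bar D\to\infty$, so $\epsilon^{1/q}\bar D\to0$ for every $q$. Under Assumption 3 the mean of $\tanh Y$ is strictly increasing in $\xi$, so $\tau$ has no twins.

**Lemma 2.** *Let Assumptions 1, 2(C) and 3(a,b) hold. Let $V_j=1$ for all $j$, or $V_j=Y_j-\kappa'(\theta_x)$ for all $j$. In both cases W and P, locally uniformly in $\eta$,*

$$\Big\|\mathbb 1_\Omega\sum_{j\in J}\big(w_j(x)-\mathbb 1\{X_j=x\}\big)V_j\Big\|_q+\Big\|\mathbb 1_\Omega\sum_i\big(W_i(a)-\mathbb 1\{Z_i=a\}\big)\Big\|_q=o(\sqrt n).$$

*Proof.* Condition as in Lemma 1. Put $V^{(i)}=\sum_{j\in J:\,i\in e_j}|V_j|$ and $\bar V^2=\sum_i(V^{(i)})^2$. The ideal weights $W_i^*(a)=\Gamma^{-1}(B_i^5,a)$ are bounded and independent across agents. They have mean $\mathbb 1\{Z_i=a\}$ and are within $C\epsilon^{1/q}$ of it in $L^q$.

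By (A.2), replacing $W$ by $W^*$ changes the first sum, in conditional $L^q$ norm, by at most $C_q\epsilon^{1/q}n^{-1/2}\sum_{j\in J}|V_j|\le C_q\epsilon^{1/q}\bar V$. After the replacement the sum has mean zero, since the members of a team are distinct. Reveal the $W_i^*$ one at a time. The $i$th martingale increment is at most $C|W_i^*-\mathbb EW_i^*|V^{(i)}$, so Burkholder's inequality again gives the bound $C_q\epsilon^{1/q}\bar V$.

It remains to bound $\bar V$. In case W, the non-probe tasks of agent $i$ occur at no more than $D_n$ predictable times, and they contribute at most $C_qD_n$ to $\|V^{(i)}\|_q$. Given $Z$, the contribution of the probes is a sum of $m_0$ independent terms whose first and $q$th moments are $O(\lambda_n/n)$. By Rosenthal's inequality, its norm is at most $C_qr_n$.

Thus $\|\bar V\|_q\le C_q\bar D\sqrt n$, and the first term is at most $C_q\epsilon^{1/q}\bar D\sqrt n=o(\sqrt n)$. The second term is handled in the same way with $V^{(i)}=1$. □

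### A.4 Proof of Theorem 1

*Proof of Part (i).* Call a sequence of random variables *observable* if it differs by $o_P(1)$ from a function of $\mathcal D_m$ and independent auxiliary randomness. The function may depend on $\eta$. We construct noisy labels for the first $m_0$ tasks, and deduce that the average in (4.2) is observable.

*Step 1: labels under (C).* Take $\delta=r_n^{-1/2}$. Choose $\phi$ so that $\tau_x=\tau_{x'}$ only if $\theta_x=\theta_{x'}$. A generic linear combination of indicators of sets that separate the finitely many outcome laws will do.

Relabel the pilot so that its shares and $\hat\tau$ are as close as possible to $(\pi,\tau)$. By (F), with probability tending to one it then approximates $\sigma Z$ for some $\sigma\in G$. Put $\bar Z=\sigma Z$ on this event and $\bar Z=Z$ otherwise. The permutation depends only on $Z$ and group 0, and it preserves $\theta$. Hence, given $\bar Z$, the data $\mathcal D_{m_0}$ follow the model with types $\bar Z$. On this event, Lemma 1 applies with $\bar Z$ in place of $Z$.

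Set $t=\sqrt\epsilon\to0$. By (A.2), $\|\hat\Gamma-I\|=o_P(t)$. The entries of $L_t$ are at least $t/K$, so $\hat\Gamma^{-1}L_t$ is a stochastic matrix with probability tending to one. On that event, draw $A_i$ from its row $B_i^5$.

Given $Z$, $\mathcal D_{m_0}$ and groups 0–4, the $A_i$ are independent with laws $(\Gamma\hat\Gamma^{-1}L_t)(\bar Z_i,\cdot)$. Bound each Kullback–Leibler divergence by the chi-square divergence. The divergence of their joint law from $\bigotimes_iL_t(\bar Z_i,\cdot)$ is then at most

$$\frac{Cn}t\max_{\text{halves}}\|\hat\Gamma-\Gamma\|^2=O_P(\epsilon/t)=o_P(1).$$

By Pinsker's inequality, $(\bar Z,\mathcal D_{m_0},A)$ is within $o(1)$ in total variation of a triple in which $A$ are exactly $t$-noisy labels of $\bar Z$.

*Step 2: labels under (R).* Here $G$ is trivial, and we put $\bar Z=Z$. Linear independence gives bounded functions $\varphi_x$ with $\int\varphi_xp_{\theta_{x'}}dy=\mathbb 1\{x=x'\}$. For a fixed $t_0<1$ close enough to 1,

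$$a\mapsto K^{-M}+\sum_x\varphi_x(y)\Big\{\prod_kL_{t_0}(x_k,a_k)-K^{-M}\Big\}$$

is a probability distribution on $\mathcal X$ for every $y$. For each $j>m_0$, draw from it at $y=Y_j$ and hand the coordinates to the team members. Given $Z$, the team and the past, the members receive independent labels with laws $L_{t_0}(Z_i,\cdot)$.

Keep the first $r_n$ labels of each agent. These $nr_n$ labels are independent given $(Z,\mathcal D_{m_0})$, with the same laws. To see this, apply to the $l$th label of agent $i$ any positive function $F_{il}$ with mean one under $L_{t_0}(Z_i,\cdot)$. The running product is a martingale, and by task $m$ it contains all $nr_n$ factors. The full product thus has conditional mean one.

Let $A_i$ be the plurality label of agent $i$, with ties broken uniformly. By symmetry and the law of large numbers, $A$ are $t$-noisy labels for the first $m_0$ tasks, with $t\to0$.

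*Step 3: the quadratic expansions are observable.* By Steps 1 and 2, for statements in probability we may treat $A$ as exactly $t$-noisy. Let $\bar X_j=\bar Z_{e_j}$.

The count $\sum_i\mathbb 1\{\bar Z_i=a\}$ is estimated by $\sum_i(\mathbb 1\{A_i=a\}-t/K)/(1-t)$ with mean squared error $O(tn)=o(n)$. The arm frequencies under $\bar Z$ are estimated by those under $A$, with mean absolute error at most $Mt+1-m_0/m$.

Next let $u_x$ be centered and square integrable under $p_{\theta_x}$. For $\alpha>0$, write $u_x=u_x'+u_x''$, where both parts are centered, $u_x'$ is bounded and $u_x''$ has variance at most $\alpha$. Apply Proposition 2 to $u'$, which is allowed because the law of $\bar Z$ may be arbitrary. Apply the martingale variance bound to $u''$. This gives

$$\frac1m\mathbb E\operatorname{Var}\Big(\sum_{j\le m_0}u_{\bar X_j}(Y_j)\ \Big|\ \mathcal D_{m_0},A\Big)\le C_\alpha\sqrt t+2\alpha.$$

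So $m^{-1/2}\sum_{j\le m_0}u_{\bar X_j}(Y_j)$ is observable. For each fixed $\sigma\in G$, the corresponding sum over $j>m_0$ with types $\sigma Z$ has variance $O(1-m_0/m)$. Since $G$ is finite, the sum over $j>m_0$ with types $\bar Z$ is also $o_P(1)$.

It follows that $\Delta_n$ and $\mathcal Q_n$, evaluated at $\sigma\bar Z$, are observable for every $\sigma\in G$.

*Step 4: conclusion.* Let $R$ be the average in (4.2). It is unchanged if $Z$ is replaced by $\bar Z$. For $\sigma\in G$, we have $f_\eta(Y,\sigma Z)=f_\eta(Y,Z)$, and $(\mathcal D_m,\sigma Z)$ has the law of $(\mathcal D_m,Z)$. Proposition 1(i) and Step 3 therefore show that $R$ is observable. Write $R=\hat R+o_P(1)$ with $\hat R\ge0$.

By contiguity, $R$ is uniformly integrable. For every $L$,

$$\mathbb E\big|R-\mathbb E[R|\mathcal D_m]\big|\le2\,\mathbb E|R-\hat R\wedge L|\le2\,\mathbb E(R-L)_++o(1),$$

so the left side tends to zero. Finally,

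$$\frac{g_{\eta_h}(Y)}{g_\eta(Y)}-\mathbb E[R|\mathcal D_m]=\sum_{z:\,f_\eta(Y,z)=0}\frac{f_{\eta_h}(Y,z)}{g_\eta(Y)}.$$

This is nonnegative, and its mean is at most $P_{\eta_h}(f_\eta(Y,Z)=0)$, which vanishes by contiguity. This proves (4.2). Since $\Lambda_f(h)=O_P(1)$, (4.3) follows. □

*Proof of Part (ii).* We use the debiased estimator to rule out distant parameter values, and then maximize locally.

*Step 1: a test.* Work in case W if (W) holds, and in case P otherwise. Compute (3.2) with sums over $J$. Identify a parameter with its type shares $\pi$ and arm means $\Upsilon=\kappa'(\theta)$, and write $\tilde\eta=(\tilde\pi,\tilde\Upsilon)$. Let $d_n$ be the distance $\sqrt n|\pi-\pi'|+\sqrt m|\Upsilon-\Upsilon'|$, minimized over relabelings.

Let $\mathcal V$ be a small Euclidean ball about $\eta$ in these coordinates, on which Lemmas 1 and 2 hold uniformly. Each relabeling either fixes $\pi$ or moves it by a fixed amount, and likewise for $\Upsilon$. So, for $\mathcal V$ small, $d_n(\eta_h,\eta)\ge c|h|$ whenever $\eta_h\in\mathcal V$.

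Let $E_n$ be the event that there are enough probes and that:

- (a) $\hat S$ is within $\varepsilon$ of the block array of $(\tau,z)$, for some $z$ whose shares are within $\varepsilon$ of $\pi$;
- (b) $\sum_{j\in J}w_j(x)\ge cm$ for all $x$;
- (c) $d_n(\tilde\eta,\eta)\le L_0$.

Under $\eta'\in\mathcal V$, the martingale $\sum_{j\in J}\mathbb 1\{X_j=x\}(Y_j-\kappa'(\theta'_x))$ has $L^q$ norm $O(\sqrt m)$. The centered type counts have $L^q$ norm $O(\sqrt n)$. With Lemma 2 this gives

$$\sup_{\eta'\in\mathcal V}\mathbb E_{\eta'}\big[d_n(\tilde\eta,\eta')^q;\ \Omega,\text{ (b)}\big]\le C_q.\tag{A.4}$$

Under $\eta$, condition (a) holds with probability tending to one by (A.3). So does (b) for small $c$, by Lemma 2 together with Assumption 3(c) in case W, or with $\liminf\lambda_n>0$ in case P. By (A.4), $\liminf P_\eta(E_n)$ is then arbitrarily close to one for $L_0$ large.

If $\eta_h\in\mathcal V$ and $|h|\ge CL_0$, then $d_n(\tilde\eta,\eta_h)\ge c|h|$ on $E_n$. Hence

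$$P_{\eta_h}(E_n)\le C_q|h|^{-q}+Ce^{-cn}.\tag{A.5}$$

Now let the data and types $Z'$ be generated by any $\eta'$ in a slightly enlarged compact set $\mathcal P'\supset\mathcal P$. Outside an event of probability $Ce^{-cn}$, the shares of $Z'$ are within $\varepsilon$ of $\pi'$, and by (A.3) the block array $S'$ of $(\tau',Z')$ is within $\varepsilon$ of $\hat S$. If (a) also holds, apply (F) to the array $S'$.

The clustering of $S'$ is constant on the classes of $Z'$, and by (F) it has $K$ nonempty classes. It therefore returns $(Z',\tau')$ up to relabeling. So $(\pi',\tau')$ is within $C\varepsilon$ of a relabeling of $(\pi,\tau)$. For small fixed $\varepsilon$, this places $\eta'$ in a relabeling of $\mathcal V$.

Consequently (A.5) holds on the whole region

$$\mathcal R_L=\{h:\ |h|\ge L,\ \eta_h\in\mathcal P',\ \eta_h\notin\sigma\mathcal V\text{ for all }\sigma\ne\mathrm{id}\},\qquad L\ge CL_0.$$

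*Step 2: tightness.* The volume of $\mathcal R_L$ is at most polynomial in $m$, hence $e^{o(n)}$. Take $q=\dim(h)+1$. By Fubini's theorem and (A.5),

$$\mathbb E_\eta\Big[\mathbb 1_{E_n}\int_{\mathcal R_L}e^{\Lambda_g(h)}dh\Big]=\int_{\mathcal R_L}P_{\eta_h}(E_n)\,dh\le C/L+o(1).\tag{A.6}$$

On $\mathcal P'$, each function $\log f_{\eta_h}(Y,z)+C|h|^2$ is convex in $h$, with $C$ free of $Y$ and $z$. Sums of log-convex functions are log-convex, so $\Lambda_g(h)+C|h|^2$ is convex. Jensen's inequality then gives

$$e^{\Lambda_g(h)}\le C\int_{|v|\le1}e^{\Lambda_g(h+v)}dv.\tag{A.7}$$

Let $\eta_{\hat h}\in\mathcal P$ be any estimator with $\Lambda_g(\hat h)\ge-o_P(1)$, as is true of the MLE. Choose its relabeling nearest to $\eta$ in Euclidean distance. Its distance from $\sigma\eta$ is then at least half the distance from $\eta$ to $\sigma\eta$. As $G$ is trivial and $\mathcal V$ is small, it stays a fixed distance from every $\sigma\mathcal V$ with $\sigma\ne\mathrm{id}$.

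If $|\hat h|\ge L+1$, the unit ball about $\hat h$ therefore lies in $\mathcal R_L$ for large $n$. By (A.6), (A.7) and Markov's inequality, $P(|\hat h|\ge L+1,\ E_n)\le C/L+o(1)$. Thus $\hat h=O_P(1)$.

*Step 3: local maximization.* The convex functions $\Lambda_g(h)-h'\Delta_n+\frac12h'\mathcal Q_nh+C|h|^2$ converge pointwise in probability to $C|h|^2$, by Part (i). Pointwise convergence in probability of convex functions to a nonrandom limit is uniform on compact sets (Pollard (1991)). So (4.3) holds uniformly on compact sets. The eigenvalues of $\mathcal Q_n$ are bounded away from zero with probability tending to one. A tight sequence of maximizers must therefore equal $\mathcal Q_n^{-1}\Delta_n+o_P(1)$. □

### A.5 Proof of Proposition 3

If (4.3) holds and $(\mathcal D_m,Z')$ has the law of $(\mathcal D_m,Z)$, then the values of $\Lambda_f(h)$ at $Z$ and $Z'$ differ by $o_P(1)$. We construct $Z'$ for which they do not.

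The set of agents with no task is determined by $U$. Its expected size is $(n-M)(1-M\lambda_n/n)^m\ge cn$, so it exceeds $cn/2$ with probability bounded away from zero. Redraw these agents' types independently. For $h=(\nu,0)$, and with $\nu(K)=0$, the ratio $\Lambda_f(h)$ changes by $n^{-1/2}\sum\{\nu(Z_i)-\nu(Z_i')\}$, summed over those agents. By the central limit theorem this is not $o_P(1)$.

For the second claim, no probe contains any of the agents $1,\dots,M$ with probability at least $(1-M^2\lambda_n/n)^m\ge c$. On that event, if their arm is $x$ or $x'$, redraw it from the prior restricted to $\{x,x'\}$. This preserves the joint law because $\theta_x=\theta_{x'}$.

With probability bounded away from zero, the arm switches from $x$ to $x'$. In the direction of $\theta_x$, the two values of $\Lambda_f$ then differ by $\sum\log(p_{\theta_x+\vartheta_x/\sqrt m}/p_{\theta_x})(Y_j)$, summed over the non-probe tasks. These are $(1-\lambda_n+o_P(1))m$ i.i.d. terms, so the sum has nondegenerate normal limit points. □

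### A.6 Proof of Theorem 2

*Proof of Part (i).* Relabel as in Lemma 1. By Lemma 2 in case W, and since $m_0/m\to1$,

$$\frac1{\sqrt m}\sum_{j\le m_0}w_j(x)\{Y_j-\kappa'(\theta_x)\}=\frac1{\sqrt m}\sum_{j\le m}\mathbb 1\{X_j=x\}\dot\ell_x(Y_j)+o_P(1).$$

The same lemma gives $m^{-1}\sum_{j\le m_0}w_j(x)=\psi_n(x)+o_P(1)$. It also shows that $\tilde\pi$ is within $o_P(n^{-1/2})$ of the empirical type shares. Assumption 3(c), the identity $\mathcal I_x=\kappa''(\theta_x)$ and the delta method give (4.1). □

*Proof of Part (ii).* Apply Lemma 1 with $\delta=1$, relabeling the pilot as in Step 1 of the proof of Theorem 1(i). Since $G$ is trivial,

$$P(B_i^5\ne Z_i\text{ for some }i)\le Cne^{-cr_n}+o(1),$$

which vanishes if $C(\eta)$ is large. The posterior probability of the true types thus tends to one in probability. That is, $\log f_\eta(Y,Z)=\log g_\eta(Y)+o_P(1)$. By (3.1),

$$\Lambda_f(h)-o_P(1)\le\tilde J_{\eta_h}(Y)-\log g_\eta(Y)\le\Lambda_g(h),\tag{A.8}$$

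where the $o_P(1)$ term does not depend on $h$.

A maximizer $\check h$ of $\tilde J$ therefore has $\Lambda_g(\check h)\ge-o_P(1)$. By Step 2 of the proof of Theorem 1(ii), it is tight after relabeling. By the convexity argument of Step 3, both outer terms in (A.8) equal $h'\Delta_n-\frac12h'\mathcal Q_nh+o_P(1)$ uniformly on compact sets. Hence $\check h=\mathcal Q_n^{-1}\Delta_n+o_P(1)$. □
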